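# CYCLES DECIDE UNIVERSALITY: WHICH FIXED MASKS APPROXIMATE EVERY FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse network can be specified by one mask of permitted connections, reused in every layer. A recent construction shows that certain three-regular expander masks give universal approximation. Exactly which masks do? We answer this question for ReLU networks in terms of the directed cycles of the mask. For every mask and all input and output dimensions, we give a necessary and sufficient condition for $L^p$ approximation, checkable in polynomial time. For uniform approximation of scalar functions, we give a necessary and sufficient condition for every mask that contains a permutation, and so for every regular mask. For any other mask, at most one input dimension is left undecided. Known minimum-width theorems for fully connected networks are the case of the all-ones mask. A regular expander mask is uniformly universal on $[0,1]^d$ exactly when its width is at least $d+1$. The sparsest uniformly universal mask has exactly $d+2$ connections, and random masks undergo a transition at one connection per neuron. The borderline constructions rest on a fact about ordinary networks: for $d\ge2$, ReLU networks of width $d$ uniformly approximate every continuous function that is monotone in one coordinate.

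## 1 INTRODUCTION

This paper determines which connectivity patterns allow a deep ReLU network to approximate every function. For fully connected layers the answer depends only on the width. Uniform approximation of scalar functions on $[0,1]^d$ is possible exactly from width $d+1$ [6]. Approximation in $L^p$ with $e$ outputs is possible exactly from width $\max\{d,e,2\}$ [8].

A recent paper [1] fixes one sparse mask and repeats it in every layer. It constructs three-regular expander masks $A_n$ and proves that they are universal when $n\ge16(d+1)$. It also shows that a Ramanujan mask of width seven cannot route all permutations, and leaves open what else that mask can compute. These results suggest asking for the boundary of the phenomenon. Given an arbitrary binary matrix, in which dimensions is it a universal mask? **The answer is determined by its cycles.** Disjoint cycles are the memory of the network, and the walks between them decide which stored values can ever be combined.

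### 1.1 Main results

- **A complete classification in $L^p$.** Each strongly connected component $K$ of a mask has two easily computed invariants, $c(K)$ and $\delta(K)$. The mask is universal with $d$ inputs and $e$ outputs if and only if $\sum_{\delta(K)\ge d}c(K)\ge e$ (Theorem 3.1).
- **A classification in the uniform norm.** A mask of width $n$ that contains a permutation is uniformly universal exactly when $d\le\min\{\max_K\delta(K),\,n-1\}$ (Theorem 3.2). Both classifications extend to arbitrary sequences of such masks (Proposition 3.3).
- **Approximation without a spare neuron.** For $d\ge2$, ReLU networks of width $d$ uniformly approximate all continuous functions monotone in one coordinate. One linear skip connection therefore makes them universal (Theorem 4.1).

We deduce exact conditions for regular masks (Corollary 5.1), the least number of connections in a universal mask (Corollary 5.2), and the threshold for random masks (Corollary 5.3).

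### 1.2 Relation to earlier work

The closest results are the minimum-width theorems of Hanin and Sellke [6] and of Kim, Min and Park [8], which treat the all-ones mask. We use the max–min strings and the level-set argument of [6], and the view of a narrow layer as a projection onto a half-space from [8]. Treating neurons as registers follows [7], and encoding grid cells by numbers follows [13]. For leaky ReLU, width $d$ suffices to approximate flows [11]. A nonlinear ReLU layer of width $d$ is not injective, so Theorem 4.1 needs a different argument.

Sufficient conditions for universality are known for several structured architectures. These include convolutional layers [16], triangular and Toeplitz layers [12], diagonal-plus-low-rank layers [2], and maxout layers of bounded indegree [5]. The paper [1] notes that some masks without a spectral gap emulate ReLU networks at unbounded depth. We know of no earlier necessary and sufficient condition for general masks.

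Disjoint cycles are known to govern the rank of high powers of a matrix pattern [15] and the periodic rank of finite dynamical systems [3]. Lemma C.1 is a form of this fact. Rank alone does not decide universality, since a permutation mask has full rank and is never universal. Our main obstruction adapts the mixed differences used for ridge functions [14], with a Ramsey argument to handle the last nonlinear layers.

**Organisation.** Section 2 defines the invariants and Section 3 states the classifications. Section 4 treats the borderline construction, Section 5 gives consequences, and Section 6 discusses what remains open. The appendices contain the proofs.

## 2 Networks, masks, and cycles

**Network model.** A mask is any matrix $A\in\{0,1\}^{n\times n}$. A network on $A$ computes

$$h^{(0)}=x,\qquad h^{(\ell)}=\mathrm{ReLU}(W_\ell h^{(\ell-1)}+b_\ell)\in\mathbb R^n,\quad 1\le\ell\le L,\qquad F(x)=W_{\rm out}h^{(L)}+b_{\rm out}\in\mathbb R^e,$$

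where $A_{ji}=0$ implies $(W_\ell)_{ji}=0$ for $\ell\ge2$. Weights may differ between layers.

The matrices $W_1$ and $W_{\rm out}$ are unrestricted. For $e=1$ our constructions also fit the stricter convention of [1]. Their first layer can be taken to copy coordinates into prescribed neurons, with one coordinate possibly copied twice, and their output reads two prescribed neurons.

**Definition 2.1** (Universal masks)**.** Let $d,e\ge1$ and $1\le p<\infty$. The mask $A$ is *$L^p$-universal for $(d,e)$* if the networks on $A$, of all depths, are dense in $L^p([0,1]^d;\mathbb R^e)$. It is *uniformly universal in dimension $d$* if those with $e=1$ are dense in $C([0,1]^d)$.

**The digraph of a mask.** We identify $A$ with the digraph that has an arc $i\to j$ whenever $A_{ji}=1$. A loop is a cycle of length one. By a *component* we mean a strongly connected component that contains a cycle. A component is *bare* if its arcs form a single cycle.

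Let $c(K)$ be the largest number of vertices of a component $K$ that can be covered by vertex-disjoint cycles, and put $c(A)=\sum_Kc(K)$. Thus $c(A)=n$ exactly when $A$ contains a permutation matrix. Fix any family of disjoint cycles that covers $c(A)$ vertices, and call its vertex set $Q$.

For a vertex $v$, let $R_t(v)$ be the set of vertices of $Q$ with a walk of length exactly $t$ to $v$. Extending walks one step backwards along the chosen cycles injects $R_t(v)$ into $R_{t+1}(v)$. Hence $|R_t(v)|$ is nondecreasing and has a limit. An arc $u\to v$ gives $R_t(u)\subseteq R_{t+1}(v)$, so the limit is constant on each component.

**Definition 2.2** (Reach and dimension)**.** The *reach* of a component $K$ is $r(K)=\lim_t|R_t(v)|$, for any $v\in K$. Its *dimension* is

$$\delta(K)=\begin{cases}r(K)-1&\text{if $K$ is bare},\\ r(K)&\text{otherwise.}\end{cases}$$

Put $\delta(A)=\max_K\delta(K)$, with $\delta(A)=0$ if $A$ has no cycle. Always $\delta(A)\le c(A)$.

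These invariants are computable in polynomial time. Finding $Q$ is an assignment problem. The Boolean powers of $A$ are periodic from exponent $2^{n^2}$ on, so $|R_t(v)|$ has reached its limit by then, and $n^2$ squarings compute that power.

## 3 The classification

**Theorem 3.1** (Universality in $L^p$)**.** *Let $1\le p<\infty$. A mask $A$ is $L^p$-universal for $(d,e)$ if and only if*

$$\sum_{K:\ \delta(K)\ge d}c(K)\ \ge\ e.\tag{3.1}$$

The following examples come directly from Definition 2.2.

| Mask | $L^p$-universal for $(d,e)$ exactly when |
|---|---|
| All ones | $n\ge\max\{d,e,2\}$ |
| A cycle of length $n\ge2$ with one loop | $n\ge\max\{d,e\}$ |
| Lower triangular, or lower bidiagonal | $n\ge d+e$ |
| An $a$-cycle with one arc into a disjoint $b$-cycle | $d\le a/\gcd(a,b)$ and $e\le b$ |

The last row shows that the answer depends on arithmetic as well as connectivity. A six-cycle feeding a five-cycle handles six inputs, but a six-cycle feeding another six-cycle handles only one.

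**Theorem 3.2** (Universality in the uniform norm)**.** *Let $A$ be any mask.*

1. *If $d\le\min\{\delta(A),\,c(A)-1\}$, then $A$ is uniformly universal in dimension $d$.*
2. *If $d>\delta(A)$, then it is not.*
3. *In the remaining case $d=\delta(A)=c(A)$, a unique component $K$ has dimension $d$. If disjoint cycles cover $K$, then $A$ is not uniformly universal in dimension $d$.*

*In particular, a mask that contains a permutation is uniformly universal in dimension $d$ if and only if $d\le\min\{\delta(A),\,n-1\}$.*

**How the classification works.** Each vertex of $Q$ supplies a register whose value travels around its cycle. A register in $K$ can receive information from $r(K)$ registers, itself included. If $r(K)>d$, it can serve as an accumulator while $d$ others hold the input. If $r(K)<d$, it is locally blind to some direction of the input. At $r(K)=d$ the computation must overwrite part of its own input. A bare cycle can only shift, rescale and clip that part, and this is not enough. We show that a single further arc inside the component is enough.

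**Changing masks.** The definition of universality in [1] also allows an infinite sequence of masks, of which each network uses a finite prefix. Suppose that every mask in the sequence contains a permutation, and choose one in each. This splits the network into $n$ trajectories. Draw an arc $b\to a$ if infinitely many layers have a connection from trajectory $b$ to trajectory $a$. In the resulting digraph, let $r(a)$ count the vertices that can reach $a$, including $a$. Put $\delta(a)=r(a)$ if $a$ lies on a cycle of length at least two, and $\delta(a)=r(a)-1$ otherwise.

**Proposition 3.3** (Mask sequences)**.** *Such a sequence is $L^p$-universal for $(d,e)$ if and only if at least $e$ trajectories have $\delta(a)\ge d$. It is uniformly universal in dimension $d$ if and only if $d\le\min\{\max_a\delta(a),\,n-1\}$.*

## 4 Approximation without a spare neuron

The case $r(K)=d$ already says something about fully connected networks.

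**Theorem 4.1** (Monotone functions at width $d$)**.** *Let $d\ge2$. Every continuous function on $[0,1]^d$ that is nondecreasing in $x_d$ is a uniform limit of ReLU networks of width $d$. Consequently, the functions $F(x)-Mx_d$, with $F$ of width $d$ and $M\in\mathbb R$, are dense in $C([0,1]^d)$.*

The extra neuron required by [6] therefore need not compute anything or communicate with the other hidden neurons. It can simply carry one coordinate to the output.

**Sweeping along level sets.** A layer of width $d$ can project a half-space onto its boundary in a chosen direction. We sweep a paraboloid across the cube and project along its tangent planes. Strict convexity ensures that each projection moves only a small cap. The direction for that cap can then be chosen almost tangent to the level sets of the target. Every point is eventually carried to a region where the target has been extended to a linear function (Lemma B.2).

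## 5 Regular, sparsest, and random masks

The *period* of a component is the greatest common divisor of its cycle lengths.

**Corollary 5.1** (Regular masks)**.** *Let $A$ be $m$-regular with $m\ge2$, and let $w$ be the largest ratio of the size of a component to its period. Then $A$ is uniformly universal in dimension $d$ if and only if $d\le\min\{w,n-1\}$. If the second singular value of $A/m$ is below one, this condition reads $n\ge d+1$.*

For the masks $A_n$ of [1], this replaces $n\ge16(d+1)$ by the sharp condition. The width-seven mask of [1] is uniformly universal exactly for $d\le6$, so its routing obstruction costs nothing in universality.

**Corollary 5.2** (Fewest connections)**.** *Among masks of all widths, the least number of ones in a mask that is uniformly universal in dimension $d$ is $d+2$. For $L^p$-universality for $(d,e)$, it is $\max\{d,e,2\}+1$.*

**Corollary 5.3** (Random masks)**.** *Let each entry of $A$ be one independently with probability $\lambda/n$. If $\lambda<1$, then $A$ is universal in dimension $d$, in either sense, with probability at most $\lambda/((1-\lambda)d)$. If $\lambda>1$, there is $\alpha>0$ such that $A$ is uniformly universal in dimension $\lfloor\alpha n\rfloor$ with probability tending to one.*

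## 6 Discussion

Whether a repeated mask is universal depends on how many values its cycles can store and on which of them can meet. Expansion is one way to make all of them meet, and a cycle with a single loop is another.

**Limitations.** The results are qualitative. They give no bounds on depth or weights, so they do not replace the efficiency estimates of [1]. In the uniform norm we treat only scalar outputs. We also leave one case undecided: $d=\delta(A)=c(A)$, when the component of dimension $d$ cannot be covered by disjoint cycles.

**Open questions.** A small undecided instance has $d=2$ and three neurons: a hub with a loop, joined in both directions to two leaves. Is this mask uniformly universal on the square? It would also be useful to know the best approximation rates at $r(K)=d$, and whether they are worse than at $r(K)=d+1$.

## AI USE STATEMENT

This paper was produced by an AI system. Its proofs have not been refereed or machine-checked.

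## A REGISTERS AND PROGRAMS

The *unrolled graph* has a neuron $(v,t)$ for each vertex $v$ and layer $t\ge1$. It has an arc $(u,t)\to(v,t+1)$ for each arc $u\to v$ of the mask. Let $\pi$ be the permutation of $Q$ that advances along the chosen cycles, and let $P$ be its order. The *register* $a\in Q$ has the *trajectory* $(\pi^{t-1}a,t)$, $t\ge1$. We write $r(a)$ and $\delta(a)$ for the reach and dimension of its component.

Write $b\preceq a$ if a path leads from the trajectory of $b$ to that of $a$. Shifting by $P$ layers preserves every trajectory, so such paths occur arbitrarily late. It follows that $\preceq$ is a preorder. Its equivalence classes will be called *classes*. Each class lies in one component.

**Lemma A.1.** *We have $r(a)=|\{b:b\preceq a\}|$. If $b\preceq a$, then $\delta(b)\le\delta(a)$.*

*Proof.* A path between two trajectories can be extended along them in both directions. Hence $R_t(a)=\{b:b\preceq a\}$ for all large multiples $t$ of $P$. If $b\preceq a$, then either both lie in one class and have the same dimension, or $\delta(b)\le r(b)\le r(a)-1\le\delta(a)$. □

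A *program* starts with an affine function $u_a$ of $x\in[0,1]^d$ in each register $a$. It applies finitely many of the following instructions, with arbitrary real constants.

- **(I1)** $u_a\leftarrow\alpha u_a+\beta$, or $u_a\leftarrow\mathrm{ReLU}(u_a)$.
- **(I2)** $u_a\leftarrow u_a+\lambda u_b$, where $b\preceq a$ and $b\ne a$.
- **(I3)** $u_a\leftarrow u_a+\lambda\,\mathrm{ReLU}(u_a)$, where $a$ is alone in its class and its component is not bare.

**Lemma A.2** (Programs run on the mask)**.** *Every affine function of the final register values of a program is computed by a network on $A$.*

*Proof.* All values are bounded on the cube. A value can therefore be carried along any path: add a large bias so that ReLU acts as the identity, and subtract it when the value is used. We carry each register along its trajectory and execute the instructions one after another. Unused weights are zero. Instruction (I1) needs only the trajectory.

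For (I2), suppose first that some path from the trajectory of $b$ to that of $a$ has no interior neuron on a trajectory. Wait for the next shift of this path, and send $\lambda u_b$ along it. In general, $b$ is joined to $a$ by a chain of such direct links through distinct registers. Induct on the length of the chain. If $b'$ is the last register before $a$, use

$$u_{b'}\leftarrow u_{b'}+u_b,\qquad u_a\leftarrow u_a+\lambda u_{b'},\qquad u_{b'}\leftarrow u_{b'}-u_b,\qquad u_a\leftarrow u_a-\lambda u_{b'}.$$

For (I3), the component has an arc outside the chosen cycle through $a$. Take a closed walk from $a$ through that arc and repeat it $P$ times. In the unrolled graph, this gives a path that leaves the trajectory of $a$ and returns to it. Every trajectory it meets belongs to the class of $a$, and hence is that of $a$. So it contains a detour with at least one interior neuron, none of them on a trajectory. Send $u_a$ along the detour, apply ReLU there, and add $\lambda$ times the result on return.

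Finally, pad the depth to $1$ modulo $P$, so that each register ends at its initial neuron. □

## B THE CONSTRUCTIONS

### B.1 An accumulator

**Lemma B.1.** *Let $b_1,\dots,b_j\preceq a$ be different from $a$. A program that changes only $u_a$ can overwrite it with a uniform approximation, on any compact set, to any continuous function of $u_{b_1},\dots,u_{b_j}$.*

*Proof.* Hanin and Sellke [6] prove that every continuous function on a compact subset of $\mathbb R^j$ is a uniform limit of max–min strings. These are the functions obtained from an affine function by repeatedly taking the maximum or minimum with another affine function $\ell$. Both steps use only (I1) and (I2), because $\max\{u,\ell\}=\ell+\mathrm{ReLU}(u-\ell)$ and $\min\{u,\ell\}=\ell-\mathrm{ReLU}(\ell-u)$. □

### B.2 Monotone functions in place

**Lemma B.2.** *Suppose that $r(a)=d$ and that the component of $a$ is not bare. Let the registers $b\preceq a$ hold a point $u$ of a compact subset of $\mathbb R^d$, and write $y=u_a$. Let $g:\mathbb R^d\to\mathbb R$ be continuous and nondecreasing in $y$. Then a program that changes only the class of $a$ can leave in $a$ a uniform approximation to $g(u)$.*

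*Proof.* Affine rescalings of the coordinates can be absorbed into the instructions, so assume $u\in[0,1]^d$. Compose $g$ with coordinatewise clipping to the cube, and then mollify. We may thus assume that $g$ is smooth, bounded, nondecreasing in $y$, and has bounded derivatives. It suffices to approximate $g+\varepsilon y$ for each fixed $\varepsilon>0$.

*Case 1: the class contains a second register.* Call its value $w$, and write $u=(w,q)$ with $q=(y,z)$. Instructions (I1) and (I2) generate all invertible linear changes of $(w,y)$ and all shifts of $(w,y)$ by affine functions of $z$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put

$$h(u)=\varepsilon y+\chi(w)g(u),\qquad V=\bigl(1,\,-\partial_wh/\partial_yh,\,0\bigr).$$

Then $h=g+\varepsilon y$ on the cube, $\partial_yh\ge\varepsilon$, and $\langle\nabla h,V\rangle=0$. The second coordinate of $V$ is bounded in absolute value by some $\Lambda\ge1$. Set

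$$R=\sqrt d+4\Lambda+1,\qquad\gamma=\frac1{4\Lambda R^2},\qquad\varphi(u)=w-\gamma|q|^2.$$

For $t\in\mathbb R$ and $|q_0|\le R$, the function

$$\ell_{t,q_0}(u)=\varphi(u)-t+\gamma|q-q_0|^2$$

is affine. Since $2\gamma R\Lambda\le\frac12$, we have the following property.

(∗) *Every $\ell_{t,q_0}$ is strictly increasing in the direction of every value of $V$. So is $\varphi$, on the region $|q|\le R$.*

Let $u_0=(t+\gamma|q_0|^2,q_0)$. The *cut* at $(t,q_0)$ fixes $u$ if $\ell_{t,q_0}(u)\ge0$. Otherwise it moves $u$ in the direction $V(u_0)=(1,v,0)$ until $\ell_{t,q_0}=0$. A cut is a program: replace $(w,y)$ by $(\ell_{t,q_0}(u),\,y-vw)$, apply ReLU to the first entry, and change back. The change of coordinates is invertible by (∗).

Let $\eta=4/N\le1$ with $N$ an integer. Choose a finite subset of the ball $|q|\le R$ that comes within $\sqrt{\eta/\gamma}$ of each point of that ball. For $t=-1,-1+\eta,\dots,3$ in turn, *round $t$* applies the cuts at $(t,q_0)$ for all $q_0$ in this subset, in any order. We follow one initial point along its polygonal path, on which $w$ increases.

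*Confinement.* While $w\le4$, we have $|q|\le\sqrt d+4\Lambda<R$. A moving point has $\ell_{t,q_0}\le0$, and therefore $w\le t+\gamma|q|^2<4$. So $w$ never reaches $4$, and $|q|<R$ throughout.

*Progress.* By (∗), once $\ell_{t,q_0}\ge0$ holds, it continues to hold. At the end of round $t$, choosing $q_0$ nearest to $q$ gives $\varphi\ge t-\eta$. Initially $\varphi\ge-1$, and $\varphi$ never decreases. Hence $\varphi\ge t-2\eta$ throughout round $t$.

*Error.* While the cut at $(t,q_0)$ moves the point, we have

$$t-2\eta\le\varphi(u)\le t-\gamma|q-q_0|^2.$$

Thus $|q-q_0|\le\sqrt{2\eta/\gamma}$ and $|\varphi(u)-t|\le2\eta$, which give $|u-u_0|=O(\sqrt\eta)$. Along the motion,

$$\frac{dh}{dw}=\langle\nabla h(u)-\nabla h(u_0),\,V(u_0)\rangle=O(\sqrt\eta),$$

with constants independent of $\eta$ and of the point. The total increase of $w$ is below $4$, so $h$ changes by $O(\sqrt\eta)$ in all.

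After the last round, $w\ge\varphi\ge2$, so $h=\varepsilon y$ at the final point. Multiplying register $a$ by $\varepsilon$ completes this case.

*Case 2: $a$ is alone in its class.* Write $u=(y,z)$. Let $\mathcal G$ consist of the updates $y\leftarrow\psi(y,z)$ on $\mathbb R\times[0,1]^{d-1}$ that are locally uniform limits of programs changing only $y$. This set is closed under composition and locally uniform limits.

By (I1)–(I3), $\mathcal G$ contains $y+\lambda\,\mathrm{ReLU}(y+\ell(z))$ for every affine $\ell$. Replacing $(\lambda,\ell)$ by $(\lambda/M,M\ell)$ and letting $M\to\infty$ gives $y+\lambda\,\mathrm{ReLU}(\ell(z))$. Linear combinations of the functions $\mathrm{ReLU}(\ell(z))$ are dense in the continuous functions on a cube [10]. So for every continuous $\theta$, the set $\mathcal G$ contains $y+\theta(z)$, and hence also $y+\lambda\,\mathrm{ReLU}(y-\theta(z))$.

It follows that $\mathcal G$ contains every continuous function that is piecewise affine in $y$, with continuous breakpoints $\beta_1(z)<\dots<\beta_k(z)$ and constant positive slopes $s_0,\dots,s_k$. Indeed, start with the leftmost piece and insert the breakpoints from left to right. If $\psi$ is the current function, insert $\beta_j$ by composing with

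$$y\mapsto y+(s_j/s_{j-1}-1)\,\mathrm{ReLU}\bigl(y-\psi(\beta_j(z),z)\bigr).$$

Now let $h=g+\varepsilon y$, which is an increasing bijection of $\mathbb R$ for each $z$. Choose levels $t_i=t_0+i\eta$, $0\le i\le J$, that span its range on the cube. Define continuous functions $\theta_i$ by $h(\theta_i(z),z)=t_i$, and take $\zeta>0$ smaller than all gaps $\theta_{i+1}(z)-\theta_i(z)$. The function

$$t_0+\eta y+\eta\sum_{i=0}^{J-1}\min\Bigl\{1,\ \mathrm{ReLU}\Bigl(\frac{y-\theta_i(z)}{\zeta}\Bigr)\Bigr\}$$

lies in $\mathcal G$ and is within $2\eta$ of $h$ on the cube. □

*Proof of Theorem 4.1.* Extend the target to $\mathbb R^d$ by clipping coordinates, and apply Lemma B.2 to the all-ones $d\times d$ mask. For the second claim, Lipschitz functions are dense in $C([0,1]^d)$. If $f$ is Lipschitz, then $f+Mx_d$ is nondecreasing in $x_d$ for large $M$. □

*Proof of Theorem 3.2(1).* Choose $a$ with $\delta(a)\ge d$. If $r(a)\ge d+1$, place the coordinates in $d$ other registers $b\preceq a$ and use Lemma B.1.

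Otherwise $r(a)=d$, and the component of $a$ is not bare. Place the coordinates in the registers $b\preceq a$, with $x_d$ in $a$. Since $c(A)>d$, a further register can keep a copy of $x_d$. For Lipschitz $f$, approximate $f+Mx_d$ by Lemma B.2, and subtract $Mx_d$ in the output layer. □

### B.3 Sufficiency in Theorem 3.1

Let $U=\{a\in Q:\delta(a)\ge d\}$, so that $|U|$ is the left side of (3.1). It suffices to approximate any continuous functions $f_a$, $a\in U$, simultaneously in their registers.

Initialise the registers with linear forms, any $d$ of which are independent. Divide the cube into $N^d$ equal subcubes, and shrink them slightly to disjoint closed *cells*. Replace each $f_a$ by a nearby function $\bar f_a$ that is constant on each cell and has different values on different cells. Choose one representative from each class that is minimal in $U$.

*First, each representative $a$ can approximate $\bar f_a$ uniformly on the cells, changing only its own class.* The registers strictly below it lie outside $U$ and keep their initial values, so different representatives do not interfere. If $r(a)\ge d+1$, Lemma B.1 applies.

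Otherwise $r(a)=d$ and Lemma B.2 applies. Let $v\in\mathbb R^d$ be the input direction that increases $u_a$ and fixes the other $u_b$, $b\preceq a$. Choose signs $\sigma_i$ with $\sigma_iv_i\ge0$. Let $\theta$ be continuous, nondecreasing, and equal to $k$ on the $k$th shrunken interval, for $0\le k<N$. The *code*

$$g(x)=\sum_{i=1}^d\sigma_iN^{i-1}\theta(x_i)$$

is nondecreasing along $v$ and takes distinct constant values on the cells. Lemma B.2 places an approximation to $g$ in register $a$.

It remains to send the code values to the values of $\bar f_a$. If the class has a second register, copy the code there and use Lemma B.1. If not, shift all code values above all target values. An instruction $y\leftarrow y+\lambda\,\mathrm{ReLU}(y-t)$, with $t$ just below the largest remaining code value, sends that value to its target and fixes the others. Repeat until none remains. In both cases the decoding program is continuous. We fix it first, and then approximate $g$ accurately enough.

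*Second, we fill the other registers.* Every other $b\in U$ satisfies $a\preceq b$ for some representative $a$. On the cells, $\bar f_b$ is a continuous function of $\bar f_a$, so Lemma B.1 approximates it in register $b$. Again we fix these programs before choosing the accuracy of the first step.

Finally, use (I1) to clip each $u_a$ to $[-\|f_a\|_\infty,\|f_a\|_\infty]$. The error is then uniformly small on the cells and bounded on their complement, whose measure is as small as we wish. □

## C THE OBSTRUCTIONS

### C.1 Bottlenecks near the input and the output

**Lemma C.1** (compare [15])**.** *There is $T$ such that any $T$ consecutive layers contain a set of $c(A)$ neurons, one on each trajectory, that meets every path from the first of these layers to the last.*

*Proof.* Suppose that $j$ vertex-disjoint paths cross $T$ layers, for arbitrarily large $T$. Give each arc of the mask its number of uses divided by $T$. At each vertex, inflow and outflow are at most $1$ and differ by at most $1/T$. A subsequential limit is a circulation of total weight $j$, with flow at most $1$ through each vertex.

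Add weight on the diagonal to make its matrix doubly stochastic. By Birkhoff's theorem, this matrix is an average of permutations. In each of them, the pairs that are arcs of $A$ form disjoint cycles, so there are at most $c(A)$ such pairs. Hence $j\le c(A)$.

For large $T$, Menger's theorem therefore gives a separating set of size at most $c(A)$. It must meet each of the $c(A)$ disjoint trajectories. □

**Lemma C.2.** *Consider a feedforward circuit with $k$ ReLU gates. Every ball of radius $\rho$ contains a ball of radius $2^{-k}\rho$ on which all the gates are affine.*

*Proof.* Treat the gates in order. The next preactivation is affine on the current ball, so it does not change sign on some ball of half the radius. □

Put $\rho=2^{-2nT-1}$. For each network on $A$, there is a ball $B\subseteq[0,1]^d$ of radius $\rho$ on which the first $2T$ layers are affine. Our targets will be affine on no ball. By compactness, a sequence of networks converging to such a target has only finitely many members with $L<2T$. We therefore assume $L\ge2T$.

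Apply Lemma C.1 to the first $T$ layers and to the last $T$ layers. Write $z_a$ and $y_a$, for $a\in Q$, for the values on the two separating sets. The $z_a$ are affine on $B$. We use repeatedly that a neuron is a function of any set of neurons that meets all paths to it from layer $1$.

**Lemma C.3.** *The output is $F=\Phi(y)$ for a circuit $\Phi$ with at most $nT$ ReLU gates. If $\delta(a)<d$, there is a unit vector $v_a$ such that $y_a$ has at most two breakpoints on every chord of $B$ parallel to $v_a$.*

*Proof.* Evaluating backwards from the last layer until the separating set is reached gives $\Phi$.

The value $y_a$ is a function of the $z_b$ with $b\preceq a$. If $r(a)<d$, these are all constant in some direction on $B$, and so is $y_a$.

Otherwise $r(a)=d$ and the component $K$ of $a$ is bare. Choose $v_a$ so that the $d-1$ functions $z_b$ with $b\preceq a$, $b\ne a$, are constant along it. Consider a neuron off the trajectory of $a$ that feeds this trajectory after the position of $z_a$. It lies outside $K$ because $K$ is bare, so it cannot be reached from $K$. Any path to it from layer $1$, continued along the trajectory of $a$, meets the first separating set. It must do so at or before this neuron, at some $z_b$ with $b\preceq a$ and $b\ne a$. The neuron is therefore constant on each chord parallel to $v_a$.

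On such a chord, $y_a$ is thus obtained from the affine function $z_a$ by maps $s\mapsto\mathrm{ReLU}(\alpha s+\beta)$. Any such composition is an affine function clipped to an interval, and has at most two breakpoints. □

### C.2 Necessity in Theorem 3.1

Suppose that $U=\{a:\delta(a)\ge d\}$ has fewer than $e$ elements. We show that

$$f(x)=\bigl(|x|^{2(n+1)},\dots,|x|^{2(n+e)}\bigr)$$

is not even a limit in measure of networks on $A$.

Consider one network. The circuit $\Phi$ has at most $M=2^{nT}$ activation patterns and is affine on each. For each pattern $\mu$, choose a unit vector $\xi_\mu\in\mathbb R^e$ orthogonal to the coefficient vectors of the $y_a$, $a\in U$. Wherever pattern $\mu$ occurs, $\langle\xi_\mu,F\rangle$ is a fixed affine function of the $y_a$ with $a\notin U$. Pad these with zero functions and list them as $y_1,\dots,y_n$. Let $v_1,\dots,v_n$ be directions for them as in Lemma C.3.

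By Gallai's theorem [4], there is $N$ such that every $M$-colouring of $\{0,\dots,N\}^n$ contains a monochromatic set $\nu+s\{0,1,2\}^n$ with $s\ge1$.

Now suppose $F_j\to f$ in measure. Pass to a subsequence along which all the vectors $v_i$ and $\xi_\mu$ converge, and all the balls $B$ contain a fixed ball of radius $\rho/2$. Let $B'$ be the concentric ball of radius $\rho/4$. For $x\in B'$ and $0<\eta<\rho/(4nN)$, consider the grid

$$x+\eta\sum_{i=1}^n\nu_iv_i,\qquad\nu\in\{0,\dots,N\}^n,$$

which lies in $B$. Call $x$ *good* if, for each $i$, the function $y_i$ is affine on every segment obtained by varying $\nu_i$ over $[0,N]$ with the other indices fixed.

As $x$ moves along a line parallel to $v_i$, a given such segment contains a breakpoint only for a set of $x$ of length at most $2N\eta$. By Fubini's theorem, the points that are not good have measure $O(\eta)$, uniformly in $j$. Fix $\eta$ so that at least half of $B'$ is good.

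For good $x$, colour each index $\nu$ by the activation pattern at its grid point. Take a monochromatic set $\nu+s\{0,1,2\}^n$, of colour $\mu$. With $\Delta_vg(x)=g(x+v)-g(x)$, put $D=\prod_i\Delta^2_{s\eta v_i}$. On this set the $i$th factor of $D$ annihilates $y_i$. Hence

$$\bigl(D\langle\xi_\mu,F_j\rangle\bigr)\Bigl(x+\eta\sum_i\nu_iv_i\Bigr)=0.\tag{C.1}$$

There are finitely many triples $(\mu,\nu,s)$. Along a further subsequence, one triple satisfies (C.1) on sets whose measures are bounded away from zero.

The left side of (C.1) converges in measure on $B'$ to a translate of the polynomial $D\langle\xi,f\rangle$, formed with the limiting unit vectors. This polynomial must therefore vanish identically. But the term of highest degree in $\langle\xi,f\rangle$ is a nonzero multiple of $|x|^{2k}$ for some $k>n$. So the part of $D\langle\xi,f\rangle$ of degree $2k-2n$ is a nonzero multiple of $\partial_{v_1}^2\cdots\partial_{v_n}^2|x|^{2k}$. For a standard Gaussian vector $G$, the function $|x|^{2k}$ is a positive multiple of $\mathbb E\langle G,x\rangle^{2k}$. That derivative is therefore a positive multiple of

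$$\mathbb E\Bigl[\langle G,x\rangle^{2k-2n}\prod_i\langle G,v_i\rangle^2\Bigr],$$

which is positive for $x\ne0$. This contradiction completes the proof of Theorem 3.1. Taking $e=1$ also proves Theorem 3.2(2). □

### C.3 Proof of Theorem 3.2(3)

We first recall the level-set argument of [6].

**Lemma C.4.** *Let $H:\mathbb R^k\to\mathbb R^k$ be a ReLU network of width $k$ with invertible weight matrices. Let $O$ be the set where all preactivations are positive. Then $H$ is affine on $O$, and every point outside $O$ lies in an unbounded connected set on which $H$ is constant.*

*Proof.* The first claim is clear. For the second, induct on the depth, and let $O'$ be the corresponding open set for all layers but the last. Points outside $O'$ are covered by induction. At a point of $O'\setminus O$, some preactivation of the last layer is nonpositive. On $O'$, the last preactivations are an invertible affine function of the input. Follow the ray that decreases this one and fixes the others. The output is constant until the ray leaves $O'$. If it does leave, apply the induction hypothesis at the exit point. □

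Now let $d=\delta(A)=c(A)$. Every component has a walk to any component of dimension $d$, so such a component $K$ is unique. Suppose that disjoint cycles cover $K$. Then $K\subseteq Q$ by maximality. Put $k=|K|$.

Given a network, take a $k$-dimensional disc of radius $\rho$, with the same centre as $B$, on which the $d-k$ functions $z_b$, $b\notin K$, are constant. From layer $T$ on, every neuron that cannot be reached from $K$ is constant on the disc. This includes all neurons that feed $K$ from outside, and all $y_b$ with $b\notin K$. On the disc we therefore have $F=\Psi\circ H$. Here $H$ is a network of width $k$ that gives the state of $K$ in layer $L-T+1$, and $\Psi$ is a circuit with at most $2nT$ gates. An arbitrarily small perturbation makes the weight matrices of $H$ invertible.

Cover the cube by finitely many open balls of radius $\rho/4$, with centres $p_i$, and put

$$f(x)=\prod_i\bigl(|x-p_i|^2-\rho^2/16\bigr).$$

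Suppose $F_j\to f$ uniformly. Parametrise the discs by affine isometric embeddings $\iota_j:\mathbb R^k\to\mathbb R^d$ that send $0$ to their centres, and pass to a subsequence with $\iota_j\to\iota$. The functions $g_j=\Psi_j\circ H_j$ then converge uniformly on $\{|s|\le\rho\}$ to $g=f\circ\iota$, which is a polynomial of degree at least two.

The point $\iota(0)$ lies in one of the covering balls. The preimage $\Omega$ of that ball is a nonempty open ball inside $\{|s|<\rho/2\}$, and $g=0$ on $\partial\Omega$. Choose a closed ball $\Omega'\subset\Omega$ on which $g$ has no zero. For large $j$, no value of $g_j$ on $\Omega'$ is attained on $\partial\Omega$. Lemma C.4 then shows that $H_j$ is affine on $\Omega'$. By Lemma C.2, $g_j$ is affine on a ball inside $\Omega'$ whose radius does not depend on $j$. Passing to a subsequence, $g$ is affine on a ball, a contradiction.

If $A$ contains a permutation, then $c(A)=n$ and disjoint cycles cover every component. This gives the last assertion of Theorem 3.2. □

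## D MASK SEQUENCES AND CONSEQUENCES

*Proof of Proposition 3.3.* Take the $n$ trajectories as registers, and let $\preceq$ be reachability in the digraph of recurring connections. Instructions (I1) and (I2) are available as in Lemma A.2, since each direct link occurs arbitrarily late. A register with $r(a)=\delta(a)=d$ has a class of size at least two. The constructions of Appendix B therefore apply without (I3), and they prove both sufficiency claims.

For necessity, choose a layer $T$ after which only recurring connections occur. Let $z$ be the whole of layer $T$, and let $y$ be the whole last layer. Then $F$ is affine in $y$, and $y_a$ is a function of the $z_b$ with $b\preceq a$. If $a$ is alone in its class, the other registers that feed it after layer $T$ do not depend on $z_a$. Thus Lemma C.3 holds, and Appendix C.2 applies unchanged. Finally, networks of width $n\le d$ are not uniformly universal [6]. □

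*Proof of Corollary 5.1.* A regular mask contains a permutation, so $Q$ is the whole vertex set. Equal in- and outdegrees imply that no arc joins different components, and $m\ge2$ implies that no component is bare.

A component of period $h$ splits into $h$ cyclic parts. They have equal size because $\pi$ maps each onto the next. For large $t$, the set $R_t(v)$ is exactly one part. Hence $\delta(A)=w$, and Theorem 3.2 applies. If the second singular value of $A/m$ is below one, then $(A/m)^t$ converges to the matrix with all entries $1/n$, so $w=n$. □

*Proof of Corollary 5.2.* A cycle of length $n\ge2$ with one loop has $n+1$ arcs and $\delta(A)=c(A)=n$. This gives both upper bounds.

If $c(A)\le1$, or if all arcs lie on the chosen cycles, then $\delta(A)=0$. An $L^p$-universal mask therefore has $c(A)\ge\max\{d,e,2\}$ and at least one further arc. This also gives the uniform bound when $c(A)\ge d+1$. If a uniformly universal mask has $c(A)=d$, then Theorem 3.2(3) gives a component with a vertex outside $Q$. That vertex contributes at least two further arcs. □

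*Proof of Corollary 5.3.* For $\lambda<1$, the expected number of vertices on cycles is at most $\sum_{j\ge1}\lambda^j$. Universality requires $c(A)\ge d$, so Markov's inequality gives the claim.

For $\lambda>1$, fix $1<\lambda'<\lambda$. We may couple $A$ so that it contains two independent random masks with probabilities $\lambda'/n$ and $(\lambda-\lambda')/n$. With probability tending to one, the first has a directed path of length linear in $n$ [9]. Write such a path as $v_1,\dots,v_{4j}$.

For each integer $\ell$ with $2j<\ell\le3j$, each of the $j$ arcs $v_{i+\ell-1}\to v_i$, $1\le i\le j$, closes a cycle of length $\ell$ through $v_j$. The second mask contains one of these arcs with probability bounded away from zero, independently for different $\ell$. With probability tending to one, two consecutive lengths occur.

The component $K$ of $v_j$ then has period one, is not bare, and satisfies $c(K)>2j$. Period one implies that any two of its vertices are joined by walks of every large length. Hence $\delta(K)\ge c(K)>2j$, and Theorem 3.2(1) applies for every $d\le2j$. □
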